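\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Stochastic Acceleration under Quasar-convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quasar-convexity is a relaxation of convexity under which momentum methods still find global minimizers. Fu, Xu and Wilson (2023) stated rates for two stochastic methods, QASGD and QASVRG, that choose their momentum weight by a binary search. We derive these rates from the fundamental theorem of calculus and one completed square. The search is replaced by a single random draw, which meets its stopping condition on average. The assumptions, Bregman geometry, stepsizes and batch sizes are unchanged, and the proof needs neither an analysis of the search nor stochastic calculus. It also covers the original search when that is run on the full objective. Some change to the algorithm is unavoidable: we show that the QASGD theorem is false when, as printed, the search is run on the component that also supplies the gradient.
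\end{abstract}

\section{Introduction}

Momentum methods in the style of \citet{nesterov} maintain two points $y$ and $z$ and query the gradient at a point $x=z+\tau(y-z)$ between them. Their analysis uses convexity twice. The first use compares $x$ with a minimizer. The second compares $x$ with $y$, in the form
\begin{equation}\label{eq:couple}
\ip{\nabla f(x)}{x-z}\le c\,(f(y)-f(x)),
\end{equation}
where $c>0$ is determined by the stepsizes. Quasar-convexity, which arises in learning linear dynamical systems \citep{hardt}, provides only the first comparison. \citet{hinder} recover the second by searching for a suitable $\tau$.

\citet{fu} carry this approach over to finite sums,
\[
\min_{x\in\mathbb{R}^d}\Big[f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big].
\]
Their main result (Theorem 3.2 there) bounds the last-iterate error of the stochastic method QASGD. A companion result (Theorem 3.5 there) treats one stage of the variance reduced method QASVRG. Both methods run the search on the sampled components.

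Our proof starts from the fact that \eqref{eq:couple} is needed only on average. If $\tau=U^{1/c}$ with $U$ uniform on $[0,1]$, its two sides have the same expectation for every continuously differentiable $f$. We obtain the following.
\begin{itemize}
\item \textit{QASGD}: We prove both rates of the main theorem, with the original assumptions and parameters and for every strongly convex mirror map. Only the rule for $\tau$ is changed. With the random rule an iteration costs one component gradient, and the search tolerance and the logarithmic overhead disappear.
\item \textit{QASVRG}: The same one-step inequality gives all three cases of the companion theorem, with the same change of rule.
\item \textit{Necessity of a change}: With the printed rule, both rates of the main theorem fail, even for convex $f$. Our counterexample is not used in the convergence proofs.
\end{itemize}
Section 2 gives the assumptions and earlier work, Section 3 states the algorithms and results, and Section 4 discusses their scope. The proof of the main theorem consists of Appendices \ref{app:lemmas} and \ref{app:sgd}.

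\paragraph{Notation}
The norm is Euclidean, $x^*$ is a minimizer of $f$, and $D_h(x,y)=h(x)-h(y)-\ip{\nabla h(y)}{x-y}$ for a differentiable $h:\mathbb{R}^d\to\mathbb{R}$. We abbreviate
\[
F(x)=f(x)-f(x^*),\quad D(x)=D_h(x^*,x),\quad \cE_k=F(y_k),\quad E_0=\cE_0+\mu D(y_0),\quad \kappa=\frac{L}{\bar\mu\mu}.
\]
The number $R>0$ satisfies $D(y_0)\le R^2$. Like \citet{fu}, we normalize so that $f(x^*)\ge0$.

\section{Background}

The following assumption is in force throughout. For $h=\frac12\|\cdot\|^2$, its last inequality defines $\mu$-strong $\gamma$-quasar-convexity.

\begin{assumption}[Smoothness and Quasar-convexity]\label{as:main}
Each $\nabla f_i$ is $L$-Lipschitz. There are $\bar\mu>0$, $\gamma\in(0,1]$ and $\mu\ge0$ such that for all $x,y$,
\[
D_h(x,y)\ge\frac{\bar\mu}{2}\|x-y\|^2,\qquad
\ip{\nabla f(x)}{x-x^*}\ge\gamma\big(F(x)+\mu D(x)\big).
\]
\end{assumption}
In particular $\cE_0\le\frac L2\|y_0-x^*\|^2\le LR^2/\bar\mu$. The additional growth condition (10) of \citet{fu} will not be needed. The two methods use one further assumption each.

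\begin{assumption}[Bounded Gradient]\label{as:bg}
For all $x$, $\frac1n\sum_i\|\nabla f_i(x)\|^2\le\sigma^2+2\mu^2\|x-x^*\|^2$.
\end{assumption}

\begin{assumption}[Interpolation]\label{as:int}
The point $x^*$ minimizes every $f_i$.
\end{assumption}

\subsection{Prior Deterministic Methods}
\citet{guminov} obtain acceleration through a low-dimensional minimization in each step. \citet{hinder} reduce this to a binary search for a relaxed form of \eqref{eq:couple}. Searches of this kind also underlie the non-Euclidean method of \citet{lezane} and the constrained method of \citet{martinez}. In this approach one must show that an acceptable $\tau$ exists and bound the cost of finding it. When $\mu=0$, the cost bound of \citet{hinder} also requires control of $\|y-z\|$ along the trajectory.

\subsection{Prior Stochastic Methods}
SGD without momentum is analyzed by \citet{hardt}, \citet{jin} and \citet{gower}. The schedules of \citet{fu}, which we keep, build on those of \citet{kulunchakov} and \citet{nitanda} for convex problems.

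The work closest to ours is the continuized method of \citet{even}, which takes gradient steps at the jump times $T_k$ of a Poisson process. \citet{wang} discovered that it accelerates on quasar-convex functions without a search. It has since been developed for strong quasar-convexity \citep{hermant}, for noisy zeroth-order oracles with mirror steps \citep{gbaguidi}, and for inexact oracles and variance reduction \citep{kuruzov}. These analyses use stochastic calculus for jump processes. For $\mu=0$ they bound the error after a random number of steps or, by optional stopping, the weighted error $\E[T_k^2\cE_k]$.

\subsection{Motivation}
The idea of replacing the search by a random weight is thus due to \citet{wang}. Even our distribution is implicit in the continuized method, whose weight $(T_k/T_{k+1})^{2/\gamma}$ has the law of $U^{2/(\gamma k)}$. We also borrow from non-smooth optimization, where a gradient at a random point of a line is used to represent a difference of function values exactly \citep{zhang20,cutkosky,zhang24}. See \citet[Appendix C]{kovalev} for an online-learning approach to non-smooth quasar-convex problems.

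The simplification here is that the power law already gives \eqref{eq:couple} in the mean within a single step, for any prescribed $c$. All other parameters can then be deterministic. The Poisson process, the It\^o formula and optional stopping drop out, and we bound $\E[\cE_t]$ itself after exactly $t$ steps.

\section{Algorithms}

We use the two gradient estimates of \citet{fu}.
\begin{itemize}
\item \textbf{QASGD}: $\nabla_k=\nabla f_i(x_{k+1})$ with $i$ uniform in $\{1,\dots,n\}$. Here $\rho=0$.
\item \textbf{QASVRG}: $\nabla_k=\nabla f(y_0)+\frac1{n_k}\sum_{i\in I_k}\big(\nabla f_i(x_{k+1})-\nabla f_i(y_0)\big)$, where $I_k$ is a uniform subset of size $n_k=\lceil n/(1+(n-1)\delta_k)\rceil$. Here $\rho=1/L$.
\end{itemize}
Batches are drawn without replacement, as in Lemma A.8 of that paper.

\subsection{Quasar-accelerated Algorithms}
Start from $z_0=y_0$. In step $k$, choose $\tau_k\in[0,1]$, draw the sample independently of $\tau_k$ and the past, and set
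\begin{equation}\label{eq:alg}
\begin{aligned}
x_{k+1}&=z_k+\tau_k(y_k-z_k),\\
z_{k+1}&=\arg\min_z\big\{\ip{\nabla_k}{z}+\beta_kD_h(z,z_k)+\alpha D_h(z,x_{k+1})\big\},\\
y_{k+1}&=x_{k+1}-\rho\nabla_k.
\end{aligned}
\end{equation}
Table \ref{tab} restates the parameters in Tables 3 and 4 of \citet{fu}. It uses $a_k=A_{k+1}-A_k$, a tolerance $\epsilon\ge0$, a number $0<p\le\gamma\bar\mu/16$, and
\[
\eta=\min\Big\{\frac{\bar\mu}{L},\frac{2\gamma R}{\sigma(t+1)^{3/2}}\Big\},\quad
q=\min\Big\{\frac{\gamma^2\bar\mu^2}{16},\frac12\Big\},\quad
m=\max\Big\{\frac{48}{\gamma^2\bar\mu^2},5\Big\},\quad
r=\frac{\gamma}{\sqrt{8\kappa}}.
\]
For $\mu>0$, QASGD has two phases, of lengths $t_1$ and $t_2$. The second resets the counter $k$ and continues from the current pair $(y,z)$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcccccc}
\toprule
Method & $A_k$ & $\alpha$ & $\beta_k$ & $c_k$ & $\tilde\epsilon$ & $\delta_k$\\
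\midrule
QASGD, $\mu=0$ & $\eta(k+1)^2$ & $0$ & $\frac{\gamma}{a_k}$ & $\frac{\gamma A_k}{a_k}$ & $\frac{\gamma\epsilon}2$ & \\
QASGD, $\mu>0$ & $(1+q)^k$, then $(k+m)^2$ & $\frac{\gamma\mu}2$ & $\mu c_k$ & $\frac{\gamma A_k}{2a_k}$ & $0$ & \\
QASVRG, Option I ($\mu>0$) & $(1+r)^k$ & $\frac{\gamma\mu}2$ & $\mu c_k$ & $\frac{\gamma A_k}{2a_k}$ & $0$ & $\frac{r}{8(1+r)}$\\
QASVRG, Option II ($\mu\ge0$) & $\frac{\gamma^2\bar\mu}{16L}(k+1)^2$ & $0$ & $\frac{\gamma}{2a_k}$ & $\frac{\gamma A_k}{2a_k}$ & $\frac{\gamma\epsilon f(y_0)}2$ & $\frac{2p}{\gamma\bar\mu(2k+3)}$\\
\bottomrule
\end{tabular}
\caption{Parameters. In every row the search parameter is $b=\bar\mu\alpha/2$.}
\label{tab}
\end{table}

The weight $\tau_k$ may be chosen by either of two rules.
\begin{itemize}
\item \textbf{Random rule}: $\tau_k=U_k^{1/c_k}$, with a fresh uniform $U_k\in[0,1]$. One may then take $\epsilon=0$.
\item \textbf{Full search}: any measurable choice of $\tau_k$ for which
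\begin{equation}\label{eq:search}
\ip{\nabla f(x_{k+1})}{x_{k+1}-z_k}-b\|x_{k+1}-z_k\|^2\le c_k\big(f(y_k)-f(x_{k+1})\big)+\tilde\epsilon.
\end{equation}
\end{itemize}
The \emph{printed rule} of \citet{fu} is different. It draws the sample first, and then solves \eqref{eq:search} with the sampled function in place of $f$.

\subsection{Convergence Analysis}

\begin{theorem}[QASGD]\label{thm:sgd}
Let Assumptions \ref{as:main} and \ref{as:bg} hold, and run QASGD from any $y_0$ with the random rule or the full search. Then
\begin{align*}
\E[\cE_t]&\le\frac{2LR^2}{\bar\mu(t+1)^2}+\Big(1+\frac2{\bar\mu}\Big)\frac{\sigma R}{\gamma\sqrt{t+1}}+\frac\epsilon2&&\text{if }\mu=0,\\
\E[\cE_{t_1+t_2}]&\le(1+q)^{-t_1}E_0+\frac{18\sigma^2}{\gamma^2\bar\mu\mu\,(t_2+m)}&&\text{if }\mu>0.
\end{align*}
\end{theorem}
With $t_1=t_2=t$ these are the rates in Theorem 3.2 of \citet{fu}, namely
\begin{equation}\label{eq:claimed}
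O\Big(\frac{LR^2}{t^2}+\frac{\sigma R}{\gamma\sqrt t}+\frac\epsilon2\Big)
\qquad\text{and}\qquad
O\Big((1+q)^{-t}E_0+\frac{\sigma^2}{\gamma^2t}\Big).
\end{equation}
Their statement suppresses the factors $1/\bar\mu$ and $1/\mu$, which appear in their Appendix C.2. That appendix also counts the two phases separately. Remark \ref{rem:total} gives the bound when $t$ counts both together.

\begin{corollary}
For $h=\frac12\|\cdot\|^2$ and the random rule, QASGD reaches expected error $\varepsilon$ using no function values and
\[
O\Big(R\sqrt{\frac L\varepsilon}+\frac{\sigma^2R^2}{\gamma^2\varepsilon^2}\Big)\quad(\mu=0),
\qquad
O\Big(\frac1{\gamma^2}\log\Big(2+\frac{E_0}{\varepsilon}\Big)+\frac{\sigma^2}{\gamma^2\mu\varepsilon}\Big)\quad(\mu>0)
\]
component gradients.
\end{corollary}
This is immediate, since each step evaluates one gradient. For QASVRG we also need a bound on the gradient step. It incorporates the variance estimate of \citet{nitanda} and \citet{fu}, which we reprove.

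\begin{proposition}[Gradient step]\label{prop:descent}
Under Assumptions \ref{as:main} and \ref{as:int}, QASVRG satisfies
\[
\E\Big[F(y_{k+1})+\frac{\|\nabla_k\|^2}{2L}\Big]\le(1+4\delta_k)\,\E F(x_{k+1})+4\delta_k\cE_0.
\]
\end{proposition}

\begin{theorem}[QASVRG, single stage]\label{thm:svrg}
Let Assumptions \ref{as:main} and \ref{as:int} hold, and run QASVRG from any $y_0$ with the random rule or the full search. Then
\[
\E[\cE_t]\le
\begin{cases}
\dfrac32\Big(1+\dfrac{\gamma}{\sqrt{8\kappa}}\Big)^{-t}E_0+\dfrac{\cE_0}2,&\text{Option I }(\mu>0),\\[2ex]
\dfrac{17LR^2}{\gamma^2\bar\mu(t+1)^2}+\dfrac{8p}{\gamma\bar\mu}\cE_0+\epsilon f(y_0),&\text{Option II }(\mu\ge0).
\end{cases}
\]
\end{theorem}
Since $\cE_0\le f(y_0)$, this gives the three rates in Theorem 3.5 of \citet{fu}.

\paragraph{Proof Sketch}
Completing a square in the mirror step produces the left side of \eqref{eq:search}. Both rules satisfy \eqref{eq:search} in expectation, and quasar-convexity handles the remaining inner product. The resulting inequality telescopes for each row of Table \ref{tab}, with the usual energy built from $F(y_k)$ and $D(z_k)$.

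\medskip
Under the printed rule, $x_{k+1}$ depends on $i$. The identity $\E_i[\nabla f_i(x_{k+1})]=\nabla f(x_{k+1})$ used in the original proof is then unavailable. No other argument can close this gap.

\begin{proposition}[Failure of the printed rule]\label{prop:false}
Let $h=\frac12\|\cdot\|^2$ and $\mu\in\{0,1\}$. There are absolute constants $\gamma,\sigma$ such that the following holds for every large $t$. On some instance with convex $f$ that satisfies all hypotheses of Theorem 3.2 of \citet{fu}, QASGD with the printed rule has
\[
\E[\cE_t]\ge\cE_0/16,
\]
whereas the corresponding bound in \eqref{eq:claimed} is $O(\cE_0/\sqrt t)$. For $\mu=0$ the tolerance may be any $\epsilon\in(0,t^{-3/2}]$. For $\mu=1$ the split $t=t_1+t_2$ may be prescribed arbitrarily.
\end{proposition}

\section{Discussion}
The random rule works because the distribution of $\tau$ does not depend on the function. One draw serves all components at once, so the sample can be taken afterwards and the gradient remains unbiased. The full search also restores unbiasedness, but it evaluates all $n$ components in every step.

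Our counterexample concerns QASGD, and its dimension and number of components grow with $t$. For QASVRG the printed rule creates the same dependence between the sample and the query point, but we neither prove nor refute its rates under that rule. We also do not revisit the multi-stage complexity bounds in Corollary 3.6 of \citet{fu}.

\appendix

\section{Helpful Lemmas}\label{app:lemmas}
Over a finite horizon the iterates stay in a bounded set, so all expectations below are finite.

\begin{lemma}[Random coupling]\label{lem:couple}
Let $f$ be continuously differentiable, $y,z\in\mathbb{R}^d$ and $c>0$. If $x=z+U^{1/c}(y-z)$ with $U$ uniform on $[0,1]$, then
\[
\E\ip{\nabla f(x)}{x-z}=c\,\big(f(y)-\E f(x)\big).
\]
\end{lemma}
\begin{proof}
For $x_u=z+u^{1/c}(y-z)$ we have $\frac{d}{du}\big[uf(x_u)\big]=f(x_u)+\frac1c\ip{\nabla f(x_u)}{x_u-z}$. Integrate over $(0,1)$.
\end{proof}
Thus \eqref{eq:search} holds in expectation under both rules. We use nothing else about them.

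\begin{lemma}[One step]\label{lem:step}
With $\lambda_k=\beta_k/(\alpha+\beta_k)$,
\begin{multline*}
\E\big[(\gamma+\lambda_kc_k)F(x_{k+1})+(\gamma\mu-\alpha)D(x_{k+1})+(\alpha+\beta_k)D(z_{k+1})\big]\\
\le\E\Big[\lambda_kc_kF(y_k)+\beta_kD(z_k)+\frac{\|\nabla_k\|^2}{2\bar\mu\beta_k}\Big]+\tilde\epsilon.
\end{multline*}
\end{lemma}
\begin{proof}
Write $x,g,\beta,\lambda$ for $x_{k+1},\nabla_k,\beta_k,\lambda_k$. The function
\[
\Phi(z)=\ip{g}{z-x}+\beta D_h(z,z_k)+\alpha D_h(z,x)
\]
is $(\alpha+\beta)h$ plus an affine function, and $\nabla\Phi(z_{k+1})=0$. Hence $\Phi(x^*)-\Phi(z_{k+1})=(\alpha+\beta)D(z_{k+1})$. By strong convexity of $h$ and completion of the square,
\begin{align*}
\Phi(z_{k+1})&\ge\min_z\Big\{\ip g{z-x}+\frac{\bar\mu\beta}2\|z-z_k\|^2+\frac{\bar\mu\alpha}2\|z-x\|^2\Big\}\\
&=-\lambda\big(\ip g{x-z_k}-b\|x-z_k\|^2\big)-\frac{\|g\|^2}{2\bar\mu(\alpha+\beta)}.
\end{align*}
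Therefore
\[
(\alpha+\beta)D(z_{k+1})\le\beta D(z_k)+\alpha D(x)+\ip g{x^*-x}+\lambda\big(\ip g{x-z_k}-b\|x-z_k\|^2\big)+\frac{\|g\|^2}{2\bar\mu\beta}.
\]
Take expectations. The sample is independent of $(x,z_k)$, so $g$ may be replaced by $\nabla f(x)$ in both inner products. Bound the first by $-\gamma F(x)-\gamma\mu D(x)$, and the term in parentheses by \eqref{eq:search} in expectation.
\end{proof}

In the two rows of Table \ref{tab} with $\alpha>0$, put $r_k=a_k/A_k$. Then $\gamma=2c_kr_k$, $\alpha=\mu c_kr_k$ and $\lambda_k=1/(1+r_k)\ge1-r_k$. So $\gamma+\lambda_kc_k\ge c_k(1+r_k)$, and dividing Lemma \ref{lem:step} by $c_k$ gives
\begin{equation}\label{eq:strong}
(1+r_k)\,\E\big[F(x_{k+1})+\mu D(z_{k+1})\big]+\mu r_k\,\E D(x_{k+1})
\le\E\Big[\frac{F(y_k)}{1+r_k}+\mu D(z_k)+\frac{2r_k^2\|\nabla_k\|^2}{\gamma^2\bar\mu\mu}\Big].
\end{equation}

\section{Proof of Proposition \ref{prop:descent}}
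Condition on $x=x_{k+1}$. By smoothness,
\[
F(y_{k+1})+\frac{\|\nabla_k\|^2}{2L}\le F(x)+\frac1L\ip{\nabla_k-\nabla f(x)}{\nabla_k}.
\]
The mean of the inner product is the variance of $\nabla_k$, so it suffices to bound this variance by $4L\delta_k(F(x)+\cE_0)$. For $n=1$ it is zero.

For $n>1$, let $v_i=\nabla f_i(x)-\nabla f_i(y_0)$, and let $S$ be the variance of $v_i$ for uniform $i$. The centered vectors sum to zero, so two distinct ones have mean inner product $-S/(n-1)$. The batch mean therefore has variance $\frac{n-n_k}{n_k(n-1)}S\le\delta_kS$. Interpolation and smoothness give $f_i(x^*)\le f_i(w-\nabla f_i(w)/L)\le f_i(w)-\|\nabla f_i(w)\|^2/(2L)$ for every $w$. Hence
\[
S\le\frac2n\sum_i\big(\|\nabla f_i(x)\|^2+\|\nabla f_i(y_0)\|^2\big)\le4L\big(F(x)+\cE_0\big),
\]
as required. \qed

\section{Proofs of Convergence Rates}

\subsection{Proof of Theorem \ref{thm:sgd}}\label{app:sgd}
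Here $y_{k+1}=x_{k+1}$.

\paragraph{Case 1: $\mu=0$.}
Multiply Lemma \ref{lem:step} by $a_k/\gamma$ to get
\[
\E[A_{k+1}\cE_{k+1}+D(z_{k+1})]\le\E[A_k\cE_k+D(z_k)]+\frac{\sigma^2a_k^2}{2\bar\mu\gamma^2}+\frac{a_k\epsilon}2.
\]
Sum over $k<t$, using $A_0\cE_0\le R^2$, $a_k\le2\eta(t+1)$ and $\sum_{k<t}a_k\le A_t$. This gives
\[
\E[\cE_t]\le\frac{2R^2}{\eta(t+1)^2}+\frac{\sigma^2\eta(t+1)}{\bar\mu\gamma^2}+\frac\epsilon2,
\]
and substituting $\eta$ proves the claim.

\paragraph{Case 2: $\mu>0$.}
Let $V_k=\E[\cE_k+\mu D(z_k)]$ and $\nu=2\sigma^2/(\gamma^2\bar\mu\mu)$. Assumption \ref{as:bg} gives $\E\|\nabla_k\|^2\le\sigma^2+(4\mu^2/\bar\mu)\E D(x_{k+1})$. Whenever $r_k\le\gamma^2\bar\mu^2/8$, the left side of \eqref{eq:strong} absorbs the resulting multiple of $\E D(x_{k+1})$, and
\[
(1+r_k)V_{k+1}\le V_k+\nu r_k^2.
\]
In the first phase $r_k=q$, so that phase ends with a value $V'\le(1+q)^{-t_1}E_0+\nu q$. In the second phase $r_k\le3/(k+m)\le\gamma^2\bar\mu^2/16$, so $(k+m+1)^2V_{k+1}\le(k+m)^2V_k+9\nu$. Summing, and using $qm\le3$, we conclude that
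\[
\E[\cE_{t_1+t_2}]\le\frac{m^2V'+9\nu t_2}{(t_2+m)^2}\le(1+q)^{-t_1}E_0+\frac{9\nu}{t_2+m}.
\]
This is the second bound. \qed

\begin{remark}\label{rem:total}
The argument also allows $A_k=(1+2q)^k$ in the first phase, since $2q\le\gamma^2\bar\mu^2/8$ and $2qm\le9$. Take $t_1=\lceil2t/3\rceil$ and $t_2=t-t_1$. As $(1+2q)^2\ge(1+q)^3$ and $t_2+m\ge t/3$, we get $\E[\cE_t]\le(1+q)^{-t}E_0+27\nu/t$ after $t$ steps in total.
\end{remark}

\subsection{Proof of Theorem \ref{thm:svrg}}

\paragraph{Option I.}
Here $r_k=r$, and the coefficient of $\|\nabla_k\|^2$ in \eqref{eq:strong} is $1/(4L)$. Put $\lambda=1/(1+r)$ and $W_k=\E[\cE_k+(1+r)\mu D(z_k)]$. Add Proposition \ref{prop:descent} to \eqref{eq:strong}. Since $4\delta_k=(1-\lambda)/2\le r$, we obtain
\[
W_{k+1}\le\lambda W_k+(1-\lambda)\frac{\cE_0}2,
\qquad\text{hence}\qquad
\E[\cE_t]\le\lambda^t(1+r)E_0+\frac{\cE_0}2.
\]
Finally, $\gamma\mu D(x)\le\ip{\nabla f(x)}{x-x^*}\le2LD(x)/\bar\mu$ for all $x$. Thus $\kappa\ge\gamma/2$ and $r\le1/2$.

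\paragraph{Option II.}
From $k+2\le2k+3\le2(k+2)$ we get
\[
\frac{2a_k^2}{\bar\mu\gamma^2}\le\frac{A_{k+1}}{2L},
\qquad
4\delta_kA_{k+1}\le\frac{8p}{\gamma\bar\mu}a_k\le a_k.
\]
Add $2a_k/\gamma$ times Lemma \ref{lem:step} to $A_{k+1}$ times Proposition \ref{prop:descent}. The first bound above removes $\|\nabla_k\|^2$. The second removes $F(x_{k+1})$, whose coefficient on the left is $A_{k+1}+a_k$. What remains is
\[
\E[A_{k+1}\cE_{k+1}+D(z_{k+1})]\le\E[A_k\cE_k+D(z_k)]+a_k\Big(\frac{8p}{\gamma\bar\mu}\cE_0+\epsilon f(y_0)\Big).
\]
Sum over $k<t$, use $A_0\cE_0\le R^2/16$, and divide by $A_t$. \qed

\section{Proof of Proposition \ref{prop:false}}
The printed rule calls Algorithm 3 of \citet{fu} on the sampled $f_i$, without the optional guess. That routine begins with two tests, and our instances never get past them.
\begin{itemize}
\item[(B1)] If $\ip{\nabla f_i(y_k)}{y_k-z_k}\le b\|y_k-z_k\|^2+\tilde\epsilon$, return $\tau_k=1$.
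\item[(B2)] Otherwise, if $f_i(z_k)\le f_i(y_k)+\tilde\epsilon/c_k$, return $\tau_k=0$.
\end{itemize}
We first prescribe trajectories that make little progress, and then build components that force the algorithm to follow them. The function $f$, the point $y_0$ and a number $\theta\in(0,1]$ are chosen last.

\paragraph{Target trajectories.}
Let $d=t^3$. Index the standard basis as $e_{\ell,j}$, with rows $0\le\ell<t$ and columns $1\le j\le t^2$, and put $u=d^{-1/2}\sum_{\ell,j}e_{\ell,j}$. The $n=2t^2$ components will be $f_{j,s}=f+sw_j$ with $s=\pm1$, so their mean is $f$.

Call a sample sequence $(j_k,s_k)_{k<t}$ \emph{good} if $s_0=1$ and the $j_k$ are distinct. This has probability at least $\frac12\big(1-\binom t2/t^2\big)\ge\frac14$. Let $\ell_k$ count the sign changes in $s_0,\dots,s_k$, so that $s_k=(-1)^{\ell_k}$. The \emph{target trajectory} of a good sequence is \eqref{eq:alg} with $\nabla_k=\theta e_{\ell_k,j_k}$, with $\tau_k=0$ at each sign change, and with $\tau_k=1$ otherwise. It satisfies
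\[
y_{k+1}-z_{k+1}=\lambda_k\tau_k(y_k-z_k)+\frac{\theta e_{\ell_k,j_k}}{\alpha+\beta_k}.
\]
By induction, for $1\le k\le t$,
\begin{equation}\label{eq:traj}
y_0-z_k=\sum_{i<k}\omega_{ik}\,e_{\ell_i,j_i},\qquad0<\omega_{ik}\le\theta/\beta_i,
\end{equation}
where the terms with $\ell_i=\ell_{k-1}$ sum to $y_k-z_k$. If $\mu=0$, then $\omega_{ik}=\theta/\beta_i$. Let $\ell(v)$ be the number of rows in which $v$ differs from $y_0$. It follows that $\ell(y_{k+1})=\ell_k$.

\paragraph{Components.}
Let $P$ be the finite set of all points $y_1,\dots,y_t$ on all target trajectories, and suppose its points are at least $\Delta>0$ apart. Fix a smooth $\psi:\mathbb{R}\to\mathbb{R}$ with $\psi(0)=1$ and $\psi=0$ on $[1/5,\infty)$. Define
\[
w_j(x)=\sum_{v\in P}(-1)^{\ell(v)}\,\psi\Big(\frac{\|x-v\|^2}{\Delta^2}\Big)\,\ip{\theta e_{\ell(v),j}-\nabla f(v)}{x-v}.
\]
The summands have disjoint supports, and in both instances below $\|\nabla f\|\le1$ on $P$. So $\|\nabla w_j\|\le C$ and $\|\nabla^2w_j\|_{\mathrm{op}}\le C/\Delta$, where $C\ge1$ depends only on $\psi$. The mean of $\|\nabla f_{j,s}\|^2$ is then at most $\|\nabla f\|^2+C^2$, and we set $\sigma^2=1+C^2$. At each $v\in P$,
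\[
f_{j,s}(v)=f(v),\qquad
\nabla f_{j,s}(v)=
\begin{cases}
\theta e_{\ell(v),j},&s=(-1)^{\ell(v)},\\
2\nabla f(v)-\theta e_{\ell(v),j},&\text{otherwise}.
\end{cases}
\]

We claim that on a good sequence the algorithm follows its target, provided the target satisfies
\begin{equation}\label{eq:need}
2\ip{\nabla f(y_k)}{y_k-z_k}>b\|y_k-z_k\|^2+\tilde\epsilon
\quad\text{and}\quad f(z_k)\le f(y_k)\qquad(1\le k<t).
\end{equation}
At $k=0$, test (B1) passes because $y_0=z_0$. For $k\ge1$ the column $j_k$ is new, so $e_{\ell_{k-1},j_k}$ is orthogonal to $y_k-z_k$. If $s_k=s_{k-1}$, the left side of (B1) is zero, and $\tau_k=1$. If $s_k\ne s_{k-1}$, it equals $2\ip{\nabla f(y_k)}{y_k-z_k}$, and (B1) fails. Then (B2) passes, because $y_k$ and the target point $y_{k+1}=z_k$ both lie in $P$. In every case $s_k=(-1)^{\ell(y_{k+1})}$, so the gradient used is $\theta e_{\ell_k,j_k}$. The claim follows by induction.

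It remains to choose instances with $x^*=0$ for which every target satisfies \eqref{eq:need} and $\cE_t\ge\cE_0/4$.

\paragraph{Case 1: $\mu=0$.}
Let $f(x)=H(\ip ux)$, where $H(\xi)=\xi^2/4$ for $|\xi|\le2$ and $H(\xi)=|\xi|-1$ otherwise. This function is convex and $\frac12$-smooth, with $\|\nabla f\|\le1$. Take
\[
\theta=L=1,\qquad\gamma=\frac1{2C},\qquad M=\frac{\sigma(t+1)^{3/2}}{\gamma},\qquad y_0=Mu,\qquad R^2=\frac{M^2}2.
\]
Then $\eta=1$ and $1/\beta_k=(2k+3)/\gamma$. By \eqref{eq:traj}, $P\subset y_0+\gamma^{-1}\mathbb{Z}^d$, so we may take $\Delta=2C$. Every component is then $1$-smooth, and all hypotheses hold.

Along a target, $0\le\ip u{y_0-y_k}\le\ip u{y_0-z_k}\le(t+1)^2/(\gamma t^{3/2})=O(\sqrt t)$. For large $t$ the target therefore stays in the region where $f(x)=\ip ux-1$, and $\cE_t\ge\cE_0/4$. Since $b=0$ and $\ip u{y_k-z_k}\ge3t^{-3/2}>\tilde\epsilon$ for $k\ge1$, condition \eqref{eq:need} holds. Finally $\cE_0=M-1=\Theta(t^{3/2})$, while the first bound in \eqref{eq:claimed} is $O(t)$.

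\paragraph{Case 2: $\mu=1$.}
Let $f(x)=\frac12\|x\|^2$, $\gamma=1$ and $y_0=u$. Choose $\theta$ so small that $\theta/\beta_k\le\frac12d^{-1/2}$ in all $t$ steps. By \eqref{eq:traj}, $u/2\le z_k\le y_k\le u$ coordinatewise. Hence $\cE_t\ge\cE_0/4$, $f(z_k)\le f(y_k)$, and $\ip{y_k}{y_k-z_k}\ge\|y_k-z_k\|^2>0$ for $k\ge1$. As $b=1/4$ and $\tilde\epsilon=0$, condition \eqref{eq:need} holds.

All hypotheses hold with $L=1+C/\Delta$, a constant that enters neither the parameters nor the bound. Here $\cE_0=1/2$ and $E_0=1$, so the second bound in \eqref{eq:claimed} is $O(1/t)$. \qed

\end{document}
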